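# A DIRECT PROOF THAT MONOTONE RULES ARE ESSENTIALLY COMPLETE UNDER STOCHASTIC DOMINANCE

Claude

*Autonomous unpublished manuscript*

Abstract

Manski and Tetenov (2023) studied decision problems with ordered actions and real data that have the monotone likelihood ratio property. Their main theorem states that the monotone rearrangement of any randomized rule weakly stochastically dominates that rule in every state. They prove it by converting the rules into hypothesis tests, applying the Neyman-Pearson lemma, and passing from distributions of actions to distributions of payoffs. This paper gives a direct proof. Fix a payoff level and consider the two events on which exactly one of the rules exceeds it. Rearrangement makes these events equally likely in a reference state. Integrating the likelihood ratio assumption over the pair of events and cancelling their common probability yields the theorem. The argument needs no critical value, treats increasing and decreasing payoffs together, and allows the sampling distributions to have different supports.

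## 1. Introduction

Wald (1950) proposed narrowing the field of statistical decision rules before choosing among them. A class of rules is essentially complete if, for any rule, some member of the class performs at least as well in all states. Karlin and Rubin (1956) established essential completeness of monotone rules in a broad family of problems whose data have the monotone likelihood ratio (MLR) property. Brown, Cohen, and Strawderman (1976) obtained strict improvements under strict MLR. Quah and Strulovici (2009) enlarged the class of permitted payoff functions.

Manski and Tetenov (2023) argued for comparing rules by stochastic dominance of their state-dependent payoff distributions. Their main theorem, Proposition 7, concerns payoffs that are monotone in the action, in a direction that depends on the state. It shows that any randomized rule may be replaced by an explicit non-randomized monotone rule without worsening the payoff distribution in any state. Related rearrangements have been used in finance by Dybvig (1988) and Armstrong (2018, Theorem 2.9).

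This paper proves their theorem by one integration of its hypothesis and one cancellation. The ingredients are classical. Comparing two regions by discarding their overlap goes back to Neyman and Pearson (1933). Integrating the MLR inequality over a pair of ordered sets is a standard device; see Shaked and Shanthikumar (2007, Section 1.C) and Dümbgen and Mösching (2023, Theorem 1). The contribution here is to apply these devices directly to payoff events, which makes the intermediate steps of the earlier proofs unnecessary. I have not found this proof in the literature. It invokes none of the results just cited.

Section 2 describes the decision problem and the rearranged rule. Section 3 proves the theorem and applies it to treatment choice. Section 4 compares the proof with earlier ones.

## 2. The Decision Problem and the Rearranged Rule

Section 2.1 states the assumptions. Section 2.2 reviews the rule constructed by Manski and Tetenov.

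### 2.1. Concepts and Assumptions

Action $a \in [a_l, a_h] \subset \mathbb{R}$ yields payoff $u(a,s)$ in state $s \in S$. Each function $u(\cdot,s)$ is weakly monotone, and there is a state $s_0$ in which it is constant. The data $\psi \in \mathbb{R}$ have Lebesgue density $q_s$, set to zero outside the sample space.

A rule is a measurable function $\delta(\psi,\upsilon)$ with values in $[a_l,a_h]$, where $\upsilon$ is uniform on $[0,1]$ and independent of $\psi$. Let $Q_s$ be the distribution of $(\psi,\upsilon)$, so that $Q_s(A)=\iint_A q_s(\psi)\,d\psi\,d\upsilon$. Write $q_0$ and $Q_0$ when $s=s_0$. Rule $\delta'$ *weakly stochastically dominates* $\delta$ in state $s$ if

$$(1)\qquad Q_s[u(\delta,s)>y]\ \le\ Q_s[u(\delta',s)>y]\quad\text{for all } y\in\mathbb{R}.$$

Consider a state in which $u(\cdot,s)$ is not constant. Call $\psi'$ *more favorable* than $\psi$ if $\psi'>\psi$ and $u(\cdot,s)$ is non-decreasing, or if $\psi'<\psi$ and $u(\cdot,s)$ is non-increasing. The MLR assumption is that, in each such state,

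$$(2)\qquad q_s(\psi)\,q_0(\psi')\ \le\ q_0(\psi)\,q_s(\psi')\quad\text{whenever } \psi' \text{ is more favorable than } \psi.$$

Manski and Tetenov's conditions (14a) and (14b) require $q_s/q_0$ to be monotone in the same direction as $u(\cdot,s)$. Clearing denominators gives (2), which remains meaningful where densities vanish.

### 2.2. Monotone Rearrangement

Let $F$ and $G$ be the distribution functions of $\psi$ and $\delta(\psi,\upsilon)$ under $Q_0$. For $0<p<1$, let $G^{-1}(p)\equiv\min\{t: G(t)\ge p\}$. At the endpoints, let $G^{-1}(0)\equiv a_l$ and $G^{-1}(1)\equiv a_h$. The *monotone rearrangement* of $\delta$ is

$$(3)\qquad \delta'(\psi)\equiv G^{-1}[F(\psi)].$$

This rule is non-randomized and non-decreasing. It has the same distribution as $\delta$ under $Q_0$, by the usual quantile transformation: continuity of $F$ makes $F(\psi)$ uniform, so $Q_0(\delta'\le t)=Q_0[F(\psi)\le G(t)]=G(t)$.

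## 3. Dominance of the Rearranged Rule

Section 3.1 proves Manski and Tetenov's Proposition 7. Section 3.2 draws a strict version from the same argument.

### 3.1. Basic Finding

*Proposition 1:* Maintain the assumptions of Section 2.1. For any rule $\delta$, the monotone non-randomized rule $\delta'$ in (3) weakly stochastically dominates $\delta$ in every state. □

*Proof*: Fix $s$ and $y$, and write $v(a)\equiv u(a,s)$. Suppose that $v$ is not constant, as (1) is otherwise trivial. The events on which $\delta'$ loses and wins at level $y$ are

$$L\equiv\{v(\delta')\le y<v(\delta)\},\qquad W\equiv\{v(\delta)\le y<v(\delta')\}.$$

Discarding the event that both payoffs exceed $y$ reduces (1) to $Q_s(L)\le Q_s(W)$. It also shows that $Q_0(L)=Q_0(W)$, because $v(\delta)$ and $v(\delta')$ have the same distribution under $Q_0$.

If $(\psi,\upsilon)\in L$ and $(\psi',\upsilon')\in W$, then $v[\delta'(\psi)]\le y<v[\delta'(\psi')]$. Since $\delta'$ is non-decreasing, $\psi'$ is more favorable than $\psi$. Thus (2) holds throughout $L\times W$, and integrating it over this set gives

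$$(4)\qquad Q_s(L)\,Q_0(W)\ \le\ Q_0(L)\,Q_s(W).$$

If $Q_0(L)=Q_0(W)>0$, cancel this factor to obtain the result.

If $Q_0(L)=0$, then $Q_s(L)=0$ as well, because $L$ contains no point with $q_0(\psi)=0<q_s(\psi)$. Indeed, at such a point (2) forces $q_0$ to vanish at all more favorable points. So $F(\psi)=1$ if $v$ is non-decreasing and $F(\psi)=0$ if $v$ is non-increasing. Either way $\delta'(\psi)$ maximizes $v$ and cannot lose.

Q. E. D.

*Remark*: When the ratio $q_s/q_0$ is finite, there are no points with $q_0(\psi)=0<q_s(\psi)$, and the last three sentences of the proof may be dropped. The event $F(\psi)\in\{0,1\}$ then has $Q_s$-probability zero. Hence, the proposition holds however $G^{-1}(0)$ and $G^{-1}(1)$ are defined.

The endpoint values do matter when the ratio can be infinite. Let $\psi$ be uniform on $[0,1]$ in state $s_0$ and uniform on $[0,2]$ in a state $s$ with $u(a,s)=a$. Let the actions be $[0,1]$ and let $\delta=1[\psi>1]$. The convention $G^{-1}(1)=\min\{t:G(t)=1\}$ would make $\delta'$ identically zero, although $\delta$ pays one with probability ½ in state $s$. The convention of Section 2.2 gives $\delta'=1[\psi\ge1]$.

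### 3.2. Strict Dominance and Treatment Choice

Manski and Tetenov call a rule *SD-inadmissible* if another rule weakly stochastically dominates it in all states, with strict inequality in (1) for some $s$ and $y$. Inequality (4) yields the following counterpart to the finding of Brown, Cohen, and Strawderman (1976).

*Proposition 2:* Maintain the assumptions of Section 2.1. Suppose that, in some state $s$, the payoff is strictly monotone and (2) is strict whenever $q_0(\psi)q_0(\psi')>0$. Then every rule $\delta$ with $Q_0(\delta\ne\delta')>0$ is SD-inadmissible. □

*Proof*: In this state $v$ is one-to-one, so $\{\delta\ne\delta'\}$ is the union of the events $L\cup W$ over rational $y$. Hence, $Q_0(L)=Q_0(W)>0$ for some $y$. For this $y$, inequality (2) is strict on a subset of $L\times W$ with positive Lebesgue measure. So (4) is strict, and $Q_s(L)<Q_s(W)$. Proposition 1 supplies weak dominance in all states.

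Q. E. D.

To illustrate, let $a\in[0,1]$ be the share of a population that receives the second of two treatments. If the treatments have mean outcomes $\alpha_s$ and $\beta_s$, welfare is $\alpha_s+(\beta_s-\alpha_s)a$. Let $\psi$ be normal with mean $\beta_s-\alpha_s$ and known positive variance. Suppose that the two means are equal in some state and unequal in another. Both propositions apply. A treatment rule is therefore SD-inadmissible unless it almost surely equals a non-decreasing function of $\psi$ alone.

## 4. Comparison with Earlier Proofs

The routes compared below all begin with the construction in Section 2.2. They differ in what they need afterward.

### 4.1. Proofs Using Hypothesis Tests

Manski and Tetenov proceed in four steps:

1. For each action level $t$, they treat $\{\delta\le t\}$ and $\{\delta'\le t\}$ as rejection regions of equal size.
2. They locate a data cutoff and identify the second region as a likelihood-ratio test.
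3. They cite the Neyman-Pearson lemma for randomized tests to order the distributions of actions.
4. They transfer this ordering to the distributions of payoffs.

States with the opposite direction of monotonicity are treated by analogy.

The shortest self-contained version of this route that I know replaces the citation with the textbook proof of the lemma (Lehmann and Romano, 2005, Theorem 3.2.1). One chooses a critical value $k$ for the likelihood ratio, verifies the sign of

$$\big(1[\delta'\le t]-1[\delta\le t]\big)\,(q_s-kq_0),$$

and integrates. The recent proof of the lemma by matching duality in Tabri (2026) also selects a threshold.

The proof in Section 3.1 constructs no cutoff and no critical value, because the inequality that it integrates is the assumption itself. It works with payoffs from the outset, so there is no ordering to transfer, and one calculation serves both directions of monotonicity.

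### 4.2. Proofs Using Sign Changes or Rearrangement Inequalities

The method of Karlin and Rubin (1956) rests on a preliminary lemma, which says that taking expectations over an MLR family preserves the property of changing sign at most once. Alternatively, one can apply the rearrangement inequality of Hardy, Littlewood, and Pólya (1934, Chapter 10) to $q_s/q_0$ and the indicator that the payoff exceeds $y$. This moves the work into that inequality, whose usual proof decomposes the functions into level sets. It also requires separate treatment of any part of $Q_s$ that is singular with respect to $Q_0$. Section 3.1 needs neither a preliminary lemma nor a decomposition.

The room for simplification is limited. With two states and a rule that takes only the values $a_l$ and $a_h$, Proposition 1 says that a one-sided test is most powerful among tests of its size. Every proof must therefore contain this case of the Neyman-Pearson lemma. In the present proof, the integration that establishes this special case, inequality (4), establishes the whole theorem at once.
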